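# On Efficient Disambiguation of Partial Concept Classes: Removing Extra Labels at Quasi-Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an efficiently learnable partial concept class can be completed to an efficiently learnable total class. We work in the realizable, distribution-free PAC model on $\{0,1\}^n$ and measure learners by circuit size. Suppose that the class has a learner of size $N$, and that a circuit of size $N$ evaluates its concepts, including their supports, from their descriptions. We prove that the undefined values can be filled with 0 and 1 so that the total class has a learner of size $N^{O(\log N)}$. The original learner need not tolerate any noise. As a consequence, the "disambiguation paradox" of Xu et al. (2026) has at most a quasi-polynomial computational counterpart. For every binary partial class, a disambiguation over any label set with a learner of size $t$ can be replaced by a binary one with a learner of size $t^{O(\log t)}$. The assumption on supports in the first result cannot simply be dropped. If subexponentially secure one-way functions exist, some partial class of VC-dimension 1 is learnable in polynomial time, yet all its disambiguations require learners of size $2^{n^{\Omega(1)}}$.

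## 1. Introduction

Many learning algorithms rely on a promise about the data, for example that no point lies near the decision boundary. Alon et al. (2021) model such promises by *partial concepts*, which are undefined wherever the promise fails. They show that a promise cannot always be removed: there is a partial class of VC-dimension 1 whose binary completions, or *disambiguations*, all have infinite VC-dimension.

Extra labels change the picture. If each concept writes its own name at its undefined points, the resulting multiclass problem remains learnable (Pabbaraju, 2024). Xu et al. (2026) call this contrast the disambiguation paradox and prove lower bounds on the number of labels needed. They close by asking for structural conditions that allow computationally efficient disambiguation with few labels.

On the domain $\{0,1\}^n$ the statistical obstacle is mild. A partial class of VC-dimension $d$ has a binary disambiguation of VC-dimension $O(dn^2)$ (Alon et al., 2021), so polynomial sample complexity can always be kept. That construction does not preserve running time, which raises the following question.

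---
**Question 1**

*When does an efficiently learnable partial class have an efficiently learnable disambiguation?*

---

We show that, up to a quasi-polynomial loss, it suffices for the concepts and their supports to be efficiently computable from short descriptions. If evaluation and learning both have circuits of size $N$, then filling in only the labels 0 and 1 yields a total class with a learner of size $N^{O(\log N)}$ (Theorem 4.1). The direct approaches use up to $2^N$ labels, or search through up to $2^N$ descriptions. Without a condition on supports, learning a disambiguation can be as hard as learning arbitrary circuits (Theorem 4.5).

The difficulty is that filled-in labels look exactly like genuine ones, and a single filled-in example can void the guarantee of the original learner. Our filling rule offers two ways out, at least one of which is available for every large set of points. Either the locations of the points reveal a short list containing the target's description, or one of a few identifiable groups of points is filled according to a known function. In such a group, every example that *disagrees* with the known function is genuine and can be given to the original learner.

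We then return to the role of the label set.

---
**Question 2**

*How much computation can additional disambiguation labels save?*

---

For binary partial classes, the saving in learner size is at most quasi-polynomial (Theorem 5.2). This statement needs no assumption on supports. It also yields a characterization of the binary partial classes that have disambiguations with quasi-polynomial learners (Corollary 5.3).

All results concern realizable learning. Our learners are non-uniform, since they share one random string with the filling rule. We do not obtain a polynomial bound.

### 1.1. Related Works

**Computational learning theory.** Efficient PAC learning was defined by Valiant (1984). We use boosting, and the fact that efficiently learnable concepts have small circuits (Schapire, 1990). We also use the principle that telling true labels from random ones suffices for learning (Vadhan, 2017; Kothari & Livni, 2018). Decatur et al. (1999) and Servedio (2000) use codes to place information about a concept in its own examples, in classes designed for that purpose. Here the class is given, and the learner is not told which examples carry the code. Our code sums signs selected by a codeword, in the spirit of two-source extractors (Chattopadhyay & Zuckerman, 2019). Its decoder calls the algorithm of Guruswami & Sudan (1999).

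**Partial concept classes.** Partial concepts appear in Long (2001), and Alon et al. (2021) develop their PAC theory. Cheung et al. (2023) extend the impossibility of binary disambiguation to online learnable classes, and Pabbaraju (2026) sharpens the underlying graph construction. Bourneuf et al. (2026) prove impossibility for margin classes and for Littlestone dimension 1. These obstructions are statistical. Daskalakis & Golowich (2024) give oracle-efficient learners for partial classes, without completing the classes. We know of no earlier general result on preserving computational efficiency under binary disambiguation.

## 2. Preliminaries

Write $[k]=\{1,\dots,k\}$, and $u\preceq v$ if the string $u$ is a prefix of $v$. The instance space is $\mathcal X=\{0,1\}^n$. Labels are bit strings, and every label space $\mathcal Y$ contains 0 and 1.

### 2.1. Partial Concept Classes

A partial concept is a map $h:\mathcal X\to\mathcal Y\cup\{\star\}$, with support $\operatorname{supp}(h)=h^{-1}(\mathcal Y)$. A concept $h'$ *extends* $h$ if it agrees with $h$ on $\operatorname{supp}(h)$. A class extends $\mathbb H$ if it contains an extension of every member of $\mathbb H$.

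**Definition 2.1** (Disambiguation). A disambiguation $\bar{\mathbb H}$ of $\mathbb H$ is obtained by choosing a total extension of each member, possibly over a larger label set. It is *binary* if every $\star$ is replaced by 0 or 1.

**Definition 2.2** (Succinct class). A class is *$N$-succinct* if it can be written as $\{h_r:r\in\mathcal R\}$, where a circuit of size at most $N$ computes $(r,x)\mapsto h_r(x)\in\mathcal Y\cup\{\star\}$. We call $r$ a *key* and pad keys to length $N$. Membership in $\mathcal R$ need not be easy to decide.

### 2.2. Efficient PAC Learning Problem

A distribution on labeled examples is *realizable* if some $h\in\mathbb H$ satisfies $h(x)=y$ almost surely. A *hypothesis* is a string describing a circuit that computes a total function. Malformed strings describe the constant 0. Hypotheses for binary classes are taken to be binary.

**Definition 2.3** (Learner size). $\operatorname{LS}(\mathbb H)$ is the least $t\ge n$ for which some randomized circuit of size at most $t$ has the following property. Given i.i.d. examples from any realizable distribution, it outputs, with probability at least $0.99$, a hypothesis of error at most $0.01$.

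Size includes inputs and outputs, so such a learner reads at most $t$ examples and outputs at most $t$ bits. We ignore the exponentially small error in sampling from a finite set with fair coins.

The constants are immaterial. Suppose a learner of size $t$ achieves error at most $1/2-\gamma$ with probability at least $\gamma$ on every realizable distribution. Repetition, validation and boosting then give error $\varepsilon$ and confidence $1-\delta$ with size $\operatorname{poly}(t,1/\gamma,1/\varepsilon,\log(1/\delta))$ (Schapire, 1990; Freund & Schapire, 1997). This applies to partial and multiclass concepts, because boosting only reweights examples and takes votes.

Our reference hard class is $\mathcal C_m=\{C_\alpha:\alpha\in\{0,1\}^m\}$, where $C_\alpha:\{0,1\}^m\to\{0,1\}$ is the circuit described by $\alpha$. If one-way functions secure against subexponential-size circuits exist, then $\operatorname{LS}(\mathcal C_m)\ge 2^{m^{\Omega(1)}}$ (Goldreich et al., 1986; Håstad et al., 1999).

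## 3. Motivating Phenomenon

Two natural ways of completing a partial class can each turn a trivial learning problem into that of learning all circuits.

### 3.1. A Single Off-Support Label Fails

**Proposition 3.1.** *There is a $\operatorname{poly}(m)$-succinct binary partial class with a learner of size $\operatorname{poly}(m)$, such that every disambiguation using one off-support label satisfies $\operatorname{LS}(\mathcal C_m)\le\operatorname{poly}(\operatorname{LS}(\bar{\mathbb H}))$.*

*Proof.* For $y\in\{0,1\}$, let $h_{\alpha,y}$ equal $y$ where $C_\alpha=1$ and $\star$ elsewhere. One example reveals a constant hypothesis with zero error. If the off-support label is $y_0$, choose $y\ne y_0$. The completions of the concepts $h_{\alpha,y}$ form $\mathcal C_m$ with its labels renamed. ∎

### 3.2. The Learner's Own Predictions Fail

Identify $F=\mathbb F_{2^m}$ with $\{0,1\}^m$. For $\alpha,c\in F$ and any function $w:F\to F$, define a partial concept on $F^3$ by

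$$h_{\alpha,c,w}\big(u,\ \alpha u+c,\ w(u)\big)=C_\alpha(w(u))\qquad(u\in F),$$

with value $\star$ elsewhere. Let $\mathbb L_m$ be the class of these concepts.

Two distinct points in one support determine the slope $\alpha$, and hence their own labels. Thus $\operatorname{VC}(\mathbb L_m)=1$ for large $m$. A learner that sees two distinct points outputs $(u,v,x)\mapsto C_\alpha(x)$, which is correct on the whole support. Otherwise it outputs the single label it has seen. A constant number of examples and $\operatorname{poly}(m)$ time suffice.

The hypotheses $C_\alpha$ disambiguate $\mathbb L_m$, but learning them means learning $\mathcal C_m$. This remains so when $w$ is restricted to small circuits, which makes the class succinct.

## 4. Efficient Binary Disambiguation of Succinct Classes

### 4.1. Upper Bound on Learner Size

**Theorem 4.1** (Efficient binary disambiguation). *Let $\mathbb H$ be an $N$-succinct partial class over any label space, with $\operatorname{LS}(\mathbb H)\le N$. Then $\mathbb H$ has an $N^{O(\log N)}$-succinct binary disambiguation with*

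$$\operatorname{LS}(\bar{\mathbb H})\le N^{O(\log N)}.$$

*It has the form*

$$\bar h_r(x)=\begin{cases}h_r(x),&x\in\operatorname{supp}(h_r),\\ P(r,x),&\text{otherwise},\end{cases}\tag{1}$$

*where the Boolean function $P$ depends only on $n$ and $N$.*

By Proposition 3.1, two off-support labels are the fewest possible if subexponentially secure one-way functions exist.

We describe the construction for $\mathcal Y=\{0,1\}$. Appendix C reduces general label spaces to this case. Throughout, $N$ is larger than an absolute constant, and $\mathcal A$ is the given learner. The proof has three steps:

1. choose reference functions that short hypotheses cannot all imitate;
2. use the key to decide which reference function fills each part of the domain;
3. distinguish true labels from random labels on every long sequence of points.

**Component I: reference functions.** Put $T=100N$ and $s=8N$. Draw $\pi_1,\dots,\pi_s:\mathcal X\to\{0,1\}$ independently from a $T$-wise independent family.

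**Lemma 4.2.** *With probability at least $1-2^{-N}$, every $T$-point set $S\subseteq\mathcal X$ has an index $i$ such that each binary hypothesis of at most $N$ bits agrees with $\pi_i$ on at least $T/4$ points of $S$.*

Thus no short hypothesis approximates $1-\pi_i$ on $S$. The proof is in Appendix A.1.

**Component II: an isolating code.** Let $\Omega=\{0,1\}^{2N}$, call its elements *sites*, and put $\ell=N^4$. Each key $r$ will mark a set $M_r\subseteq\Omega$. We say that $r$ *isolates* a row $(a_1,\dots,a_\ell)$ of sites if it marks $a_1$ and no other site of the row.

**Theorem 4.3** (Isolating code). *There are $K=N^{O(\log N)}$ and sets $M_r\subseteq\Omega$, for $r\in\{0,1\}^N$, such that circuits of size $N^{O(\log N)}$ can*

- *decide, given $r$ and $a$, whether $a\in M_r$;*
- *output, given any $K\times\ell$ array of distinct sites, a list containing every key that isolates none of the rows.*

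The guarantee covers arrays chosen with full knowledge of the key. The proof is in Appendix A.2.

**The filling rule.** Encode the pairs $(v,i)$, where $v$ is a string of length at most $n$ and $i\in[s]$, as distinct sites in one half of $\Omega$. The other half is reserved for padding.

To compute $P(r,x)$, find the longest $v\preceq x$ for which some $(v,i)$ is marked. Take the least such $i$ and set

$$P(r,x)=\pi_i(x).$$

If no prefix has a marked site, set $P(r,x)=0$.

**Composition: testing the labels.** For a $T$-point set $S$, an index $i$ and labels $y\in\{0,1\}^S$, define the procedure $\mathrm{Fit}(S,i,y)$ as follows. Let

$$S'=\{x\in S:y_x\ne\pi_i(x)\}.$$

If $S'$ is empty, succeed. Otherwise run $\mathcal A$ on the uniform distribution over $\{(x,y_x):x\in S'\}$, and succeed if its hypothesis errs on at most $T/100$ points of $S'$.

When $P(r,\cdot)=\pi_i$ on $S$ and $y$ is given by $\bar h_r$, all of $S'$ lies in the support of $h_r$, so Fit is likely to succeed. The tester below first selects indices for which this is unlikely under random labels.

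---
**Algorithm 1** Tester for $\bar{\mathbb H}$

**Input:** A sequence of $L=4nTK$ labeled points, with labels $y$.

1. If fewer than $L/2$ points are distinct, stop, and accept exactly when equal points have equal labels. Otherwise keep the first occurrence of each point.
2. Without reading the labels, find strings $u_1,\dots,u_K$, none a prefix of another, and sets $S_j$ of $T$ input points beginning with $u_j$.
3. For every $j\in[K]$ and $i\in[s]$, run $\mathrm{Fit}(S_j,i,\cdot)$ independently on $100Ks$ uniformly random labelings. Let $i_j$ be the first index for which all runs fail. If some $j$ has no such index, reject.
4. Let row $j$ consist of $(u_j,i_j)$, followed by all other sites $(v,i)$ such that $u_j\preceq v\preceq x$ for some $x\in S_j$. Pad the rows to length $\ell$ with distinct reserved sites. Compute the list of Theorem 4.3.
5. Accept if $\bar h_r$ matches all retained labels for some listed $r$, or if a fresh run of $\mathrm{Fit}(S_j,i_j,y|_{S_j})$ succeeds for some $j$. Otherwise reject.

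---

**Theorem 4.4.** *For every sequence of $L$ points, Algorithm 1 accepts with probability at least $0.9$ if the labels come from a member of $\bar{\mathbb H}$. It accepts with probability at most $0.1$ if they are independent uniform bits.*

A hybrid argument turns the tester into a weak learner, and boosting gives Theorem 4.1 for binary classes. Both steps, and the proof of Theorem 4.4, are in Appendix B.

**About the $\log N$ in the exponent.** This factor comes only from Theorem 4.3, whose decoder computes moments of order $O(\log N)$. A polynomial version of that theorem would make Theorem 4.1 polynomial. The only non-uniformity we add is the random choice of the reference functions and the code, which is successful with probability at least $1-2^{1-N}$.

### 4.2. Lower Bound without Succinctness

The labels of a concept in $\mathbb L_m$ are easy to compute, but its support can encode an arbitrary function $w$. This is enough to obstruct every disambiguation.

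**Theorem 4.5.** *Every disambiguation $\bar{\mathbb L}$ of $\mathbb L_m$, over any label set, satisfies*

$$\operatorname{LS}(\mathcal C_m)\le\operatorname{poly}(\operatorname{LS}(\bar{\mathbb L})).$$

*In particular, if one-way functions secure against subexponential-size circuits exist, then $\operatorname{LS}(\bar{\mathbb L})\ge2^{m^{\Omega(1)}}$.*

An efficiently learnable total class has too few members to follow all choices of $w$. It must therefore reproduce $C_\alpha$ almost exactly on most fibers $\{(u,v)\}\times F$ of a line. The location of one fiber says nothing about the slope. The proof is in Appendix E.

## 5. The Disambiguation Paradox under Computational Constraints

### 5.1. Removing Extra Labels

An efficient learner for a disambiguation supplies short descriptions for its members. The following is a form of Schapire's (1990) observation.

**Lemma 5.1.** *If a total class has learner size $t$, each of its members is the pointwise majority of $O(n)$ hypotheses of at most $t$ bits. In particular, the class has at most $2^{O(t^2)}$ members.*

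We can therefore erase the extra labels and refill the gaps by Theorem 4.1.

**Theorem 5.2** (Label elimination). *Let $\mathbb H\subseteq\{0,1,\star\}^{\mathcal X}$ be any partial class. If some disambiguation of $\mathbb H$, over any label set, has learner size $t$, then some binary disambiguation has learner size at most $t^{O(\log t)}$.*

### 5.2. Characterizing Efficient Disambiguation

Call a quantity *quasi-polynomial* if it is at most $2^{(\log n)^{O(1)}}$.

**Corollary 5.3.** *For binary partial classes $\mathbb H_n$ on $\{0,1\}^n$, the following are equivalent.*

1. *They have binary disambiguations of quasi-polynomial learner size.*
2. *They have disambiguations, over some label sets, of quasi-polynomial learner size.*
3. *For some quasi-polynomial $N(n)$, they are extended by $N(n)$-succinct binary partial classes of learner size at most $N(n)$.*

At quasi-polynomial resolution, condition 3 is thus a necessary and sufficient structural condition for efficient disambiguation, and no new labels are needed when it holds. The proofs are in Appendix D.

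## 6. Conclusion

For succinct classes, efficient realizable learning under a promise extends to the whole domain without new labels, at quasi-polynomial cost in learner size. For binary partial classes, this also limits what any label budget can achieve. Three questions remain open: whether the cost can be made polynomial, whether the shared random string can be removed, and whether an analogue holds for agnostic learning.

# A. The Two Components and Associated Proofs

We use the standard fact that $k$-wise independent uniform Boolean functions on $m$-bit strings can be sampled, described and evaluated with resources $\operatorname{poly}(k,m)$.

## A.1. Reference Functions

*Proof of Lemma 4.2.* Fix $S$ and $i$. By Hoeffding's inequality, a fixed hypothesis agrees with $\pi_i$ on fewer than $T/4$ points of $S$ with probability at most $e^{-T/8}$. There are fewer than $2^{N+1}$ hypotheses, so $i$ is unsuitable for $S$ with probability at most $2^{N+1}e^{-12.5N}\le2^{-16N}$.

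All $s=8N$ indices are unsuitable with probability at most $2^{-128N^2}$. There are at most $2^{nT}\le2^{100N^2}$ sets $S$, and a union bound finishes the proof. ∎

## A.2. The Isolating Code

We use two published results.

**Lemma A.1** (Guruswami & Sudan, 1999). *Given $m$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, one can list in time $\operatorname{poly}(m,N,q)$ all polynomials of degree less than $N$ whose graphs contain more than $\sqrt{Nm}$ of the points.*

**Lemma A.2** (Hypercontractivity; O'Donnell, 2014, Theorem 9.21). *If $Y$ is a polynomial of degree at most $k$ in independent uniform signs, then $\|Y\|_p\le(p-1)^{k/2}\|Y\|_2$ for $p\ge2$.*

*Proof of Theorem 4.3.* Set

$$\tau=\lceil\log_2\ell\rceil,\quad \theta=2\sqrt\tau,\quad d=66\tau,\quad \beta=2N\ell,\quad B=3\cdot16^{32\tau}.$$

Let $q$ be the least power of two with

$$q\ge16B^2\cdot72\beta d^2N^2\ell.\tag{2}$$

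Put $D=(\ell q^2)^d$ and $K=D^2$. Then $q=N^{O(1)}$ and $K=N^{O(\log N)}$.

Read a key $r$ as the coefficient vector of a polynomial over $\mathbb F_q$ of degree less than $N$. Let $\Gamma_r\subseteq\mathbb F_q^2$ be its graph, so $|\Gamma_r|=q$. Draw a $(D\ell q^2)$-wise independent function $\sigma:\Omega\times\mathbb F_q^2\to\{-1,1\}$, and define

$$W_r(a)=\frac1{\sqrt q}\sum_{\xi\in\Gamma_r}\sigma(a,\xi),\qquad M_r=\{a:|W_r(a)|\ge\theta\}.$$

Membership has circuits of the required size.

**Step 1: a polynomial that certifies isolation.** For $w\in\mathbb R^\ell$, let

$$\Phi(w)=U(1-V)-1,\qquad U=(w_1/\theta)^{64\tau},\qquad V=\sum_{p=2}^{\ell}(w_p/\theta)^{2\tau}.$$

This polynomial has degree $d$. If $\Phi(w)>0$, then $V<1$ and $U>1$. Hence

$$\Phi(W_r(a_1),\dots,W_r(a_\ell))>0\quad\Longrightarrow\quad r\text{ isolates }(a_1,\dots,a_\ell).\tag{3}$$

Let $Z_1,\dots,Z_\ell$ be independent, each a sum of $q$ uniform signs divided by $\sqrt q$. Counting pairings in the expansion of $Z_p^{2k}$ gives

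$$(2k-1)!!\prod_{j=0}^{k-1}(1-j/q)\le\mathbb E Z_p^{2k}\le(2k-1)!!.$$

Thus $\mathbb E Z_p^{2k}\le k^k$, and $\mathbb E Z_p^{2k}\ge\frac12(k/e)^k$ when $q\ge k^2$. At $w=Z$ we obtain

$$\mathbb EU\ge\tfrac12(8/e)^{32\tau}\ge4,\qquad \mathbb EV\le\ell4^{-\tau}\le\tfrac12,$$

$$\|U\|_2\le16^{32\tau},\qquad \|V\|_2\le\ell2^{-\tau}\le1.$$

Since $U$ and $V$ are independent, $\mathbb E\Phi(Z)\ge1$ and $\|\Phi(Z)\|_2\le B$.

Index the underlying signs by $[\ell]\times\Gamma_r$. Let $c_I$, for $I\subseteq[\ell]\times\Gamma_r$, be the coefficients of the multilinear expansion of $\Phi(Z)$. They vanish for $|I|>d$. If $|I|\le d$ and $I$ has $k_p$ elements with first coordinate $p$, symmetry shows that at least $\prod_p\binom q{k_p}\ge(q/d)^{|I|}$ sets have the same coefficient. Parseval's identity now gives

$$c_\emptyset\ge1,\qquad |c_I|\le B(d/q)^{|I|/2}.\tag{4}$$

**Step 2: the moments of every array have small norm.** For a row $\mathbf a=(a_1,\dots,a_\ell)$ and $I\subseteq[\ell]\times\mathbb F_q^2$, put

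$$\chi_I(\mathbf a)=\prod_{(p,\xi)\in I}\sigma(a_p,\xi).$$

For an array, let $\mu(I)$ be the average of $\chi_I$ over its $K$ rows. We claim that, with probability at least $1-2^{-N}$ over $\sigma$, every array of distinct sites satisfies

$$\sum_{|I|=k}\mu(I)^2\le(72\beta)^k\qquad(1\le k\le d).\tag{5}$$

Fix $k$. There are at most $D$ sets $I$ of size $k$, so the unit sphere in the space indexed by them has a $1/2$-net of size at most $5^D$. For a vector $\nu$ in the net, let $Y(\mathbf a)=\sum_I\nu_I\chi_I(\mathbf a)$.

For a fixed row of distinct sites, $\|Y\|_2=1$. Lemma A.2 with $p=2\beta$ and Markov's inequality give

$$\Pr\big[|Y(\mathbf a)|>2(2\beta)^{k/2}\big]\le2^{-2\beta}.$$

Call such a row *large*. There are at most $|\Omega|^\ell=2^\beta$ rows, and the signs in any $D$ pairwise disjoint rows are independent. The probability that $D$ pairwise disjoint large rows exist is therefore at most $2^{-\beta D}$. Summing over $k$ and $\nu$ gives $d\,5^D2^{-\beta D}\le2^{-N}$.

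Outside this event, every array has fewer than $D$ large rows for each $k$ and $\nu$. Since $|Y|\le\sqrt D$ always,

$$\sum_I\nu_I\mu(I)\le2(2\beta)^{k/2}+D^{3/2}/K\le3(2\beta)^{k/2}.$$

The norm of a vector is at most twice its largest inner product with the net. As $36(2\beta)^k\le(72\beta)^k$, this proves (5). Fix a $\sigma$ for which it holds.

**Step 3: the decoder.** We first describe a subroutine for nonnegative weights $\omega$ on $\mathbb F_q^2$. Sort the points by decreasing weight. For every $m$, apply Lemma A.1 to the first $m$ points, and list all keys found.

Suppose $r$ is not listed. If the $j$-th point of $\Gamma_r$ in this order has overall rank $m$, then $j\le\sqrt{Nm}$. Its weight is at most $\|\omega\|_2/\sqrt m\le\sqrt N\|\omega\|_2/j$, where $\|\omega\|_2$ is the Euclidean norm. Consequently, for large $N$,

$$\sum_{\xi\in\Gamma_r}\omega(\xi)\le\sqrt N(1+\ln q)\|\omega\|_2\le N\|\omega\|_2.\tag{6}$$

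Now fix $k\in[d]$. For a $k$-tuple $\mathbf z$ over $[\ell]\times\mathbb F_q^2$, let $\Delta_k(\mathbf z)=|\mu(\{z_1,\dots,z_k\})|$ if its entries are distinct, and $0$ otherwise. For shorter tuples, define recursively

$$\Delta_k(\mathbf z)=\Big(\sum_{z}\Delta_k(\mathbf z,z)^2\Big)^{1/2}.$$

By (5), the empty tuple has $\Delta_k(\emptyset)^2\le k!(72\beta)^k\le(72\beta d)^k$.

The decoder runs the subroutine on the weights $\xi\mapsto\Delta_k(\mathbf z,(p,\xi))$, for every $k\in[d]$, every tuple $\mathbf z$ of length less than $k$, and every $p\in[\ell]$. It outputs the union of the lists. The squared weights are rational numbers computable from the array, and the total time is $\operatorname{poly}(D)$.

**Step 4: an unlisted key isolates a row.** Suppose $r$ is not listed. By (6) and Cauchy–Schwarz over $p$, every tuple $\mathbf z$ of length less than $k$ satisfies

$$\sum_{z\in[\ell]\times\Gamma_r}\Delta_k(\mathbf z,z)\le N\sqrt\ell\,\Delta_k(\mathbf z).$$

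Applying this once for each coordinate, starting with the last, gives

$$\sum_{\substack{I\subseteq[\ell]\times\Gamma_r\\|I|=k}}|\mu(I)|\le(N\sqrt\ell)^k\Delta_k(\emptyset)\le(72\beta dN^2\ell)^{k/2}.$$

By (4) and (2), the average of $\Phi(W_r(a_1),\dots,W_r(a_\ell))$ over the rows is

$$\sum_{I\subseteq[\ell]\times\Gamma_r}c_I\mu(I)\ \ge\ 1-B\sum_{k=1}^d\Big(\frac{72\beta d^2N^2\ell}{q}\Big)^{k/2}\ \ge\ 1-B\sum_{k\ge1}(4B)^{-k}\ \ge\ \frac23.$$

Some row therefore has a positive value, and $r$ isolates it by (3). ∎

# B. Learning the Disambiguated Class

Fix reference functions as in Lemma 4.2 and a code as in Theorem 4.3.

## B.1. Guarantee for the Tester

*Proof of Theorem 4.4.* If the algorithm stops in step 1, true labels pass, and random labels pass with probability at most $2^{-L/2}$. So assume that at least $L/2=2nTK$ points are distinct.

**The steps are well defined.** Call a string *heavy* if it is a prefix of at least $T$ retained points. The empty string is heavy, and heavy strings have length less than $n$. Let $K'$ count the heavy strings with no heavy proper extension. Every heavy string is a prefix of one of these, so there are at most $nK'$ heavy strings.

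Assign each point to its longest heavy prefix. A heavy string receives fewer than $T$ points through each of its two children. Hence $2nTK\le2TnK'$, so $K'\ge K$. Any $K$ of these $K'$ strings serve in step 2.

Before padding, each row in step 4 has at most $sT(n+1)\le1600N^3\le\ell$ sites. The rows are disjoint because no $u_j$ is a prefix of another. There are enough padding sites since $K\ell\le2^{2N-1}$.

**Random labels.** Each key matches the retained labels with probability at most $2^{-L/2}$, and there are $2^N$ keys.

Next fix $j$ and $i$. Let $p$ be the probability that $\mathrm{Fit}(S_j,i,\cdot)$ succeeds on random labels. The probability that all runs in step 3 fail while a run on the input labels succeeds is

$$p(1-p)^{100Ks}\le\frac1{100Ks}.$$

Summing over $j$ and $i$, the acceptance probability is at most $2^{N-L/2}+0.01\le0.1$.

**True labels.** We first show that step 3 rarely rejects. Fix $j$, and take the index $i$ that Lemma 4.2 provides for $S_j$. For each hypothesis $g$ of at most $N$ bits, choose $T/4$ points of $S_j$ where $g=\pi_i$. Under random labels, each enters $S'$ independently with probability $1/2$, and each that enters is an error of $g$.

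By Hoeffding's inequality, $g$ has at most $T/100$ errors on $S'$ with probability at most

$$\exp\Big(-\frac{2(T/10)^2}{T/4}\Big)=e^{-8N}.$$

This event includes the case $S'=\emptyset$. A run of Fit for this index thus succeeds with probability at most $2^{N+1}e^{-8N}\le2^{-N}$. So step 3 rejects with probability at most $100K^2s\,2^{-N}\le0.01$.

Now let the labels come from $\bar h_r$, and condition on the indices chosen in step 3. If $r$ is listed, the algorithm accepts. Otherwise $r$ isolates some row $j$.

For every $x\in S_j$, the longest prefix with a marked site is then $u_j$, and its only marked index is $i_j$. Hence $P(r,x)=\pi_{i_j}(x)$ throughout $S_j$. By (1), every point of $S_j$ whose label differs from $\pi_{i_j}$ lies in $\operatorname{supp}(h_r)$ and is labeled by $h_r$.

Therefore $S'$ is empty or the distribution given to $\mathcal A$ is realizable by $\mathbb H$. The fresh run of Fit succeeds with probability at least $0.99$. The overall acceptance probability is at least $0.98$. ∎

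## B.2. From the Tester to a Learner

*Proof of Theorem 4.1 for $\mathcal Y=\{0,1\}$.* The rule (1) and Algorithm 1 have circuits of size $N^{O(\log N)}$. We follow the hybrid argument of Vadhan (2017).

Fix a distribution realizable by $\bar{\mathbb H}$. Let $p_j$ be the acceptance probability on $L$ i.i.d. examples when the first $j$ keep their labels and the others receive random labels. Theorem 4.4 gives $p_L-p_0\ge0.8$.

Choose $j\in[L]$ uniformly. Fill the positions before $j$ with labeled examples, and those after $j$ with randomly relabeled examples. Fix the tester's coins and one further random bit. Let $A_b(x)\in\{0,1\}$ indicate acceptance when position $j$ holds $(x,b)$. Predict $b$ if $A_b(x)>A_{1-b}(x)$, and use the further bit in case of a tie.

On a fresh example $(x,y)$, the expected accuracy is

$$\frac12+\mathbb E\Big[A_y(x)-\frac{A_0(x)+A_1(x)}2\Big]=\frac12+\frac1L\sum_{j=1}^L(p_j-p_{j-1})\ge\frac12+\frac{0.8}L.$$

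With probability at least $0.4/L$, the accuracy is therefore at least $1/2+0.4/L$. This holds for every realizable distribution, so boosting gives a learner of size $N^{O(\log N)}$. ∎

# C. General Label Spaces

*Proof of Theorem 4.1 in general.* Use the function $P$ built for $N'=N^c$, where $c$ is a sufficiently large absolute constant, and pad the keys with zeros. The learner of Appendix B works with this same $P$ for every $N'$-succinct binary class of learner size at most $N'$. It can take the evaluator and learner of that class as inputs.

Fix a distribution labeled by $\bar h_r$. We will run four learners on distributions conditioned on observable events, using rejection sampling. If an event has probability less than $0.01$, any hypothesis contributes at most $0.01$ error on it. Thus we may cap the sampling at polynomial overhead and use an arbitrary hypothesis when too few examples arrive.

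Examples with labels outside $\{0,1\}$ lie in $\operatorname{supp}(h_r)$. Run $\mathcal A$ on them to obtain $g$ with

$$\Pr[y\notin\{0,1\},\ g(x)\ne y]\le0.01.$$

Replace any output 0 or 1 of $g$ by a fixed third string. This preserves the bound.

Let $\lambda=(\lambda_0,\lambda_1)$ be one of the pairs of functions $(0,1)$, $(0,g)$ and $(g,1)$. In each case $\lambda_0(x)\ne\lambda_1(x)$ and $\lambda_b(x)\ne1-b$. Define

$$h_r^\lambda(x)=\begin{cases}b,&h_r(x)=\lambda_b(x)\text{ for some }b\in\{0,1\},\\ \star,&\text{otherwise}.\end{cases}$$

These concepts form an $N'$-succinct binary class. It has a learner of size at most $N'$: replace each example $(x,b)$ by $(x,\lambda_b(x))$, run $\mathcal A$, and translate its predictions back. Its completion $\bar h_r^\lambda$ by $P$ is therefore learnable with size $N^{O(\log N)}$.

We claim that $\bar h_r(x)=\lambda_b(x)$ implies $\bar h^\lambda_r(x)=b$. On $\operatorname{supp}(h_r)$ this is the definition. Elsewhere $P(r,x)=\lambda_b(x)\ne1-b$, so $\bar h^\lambda_r(x)=P(r,x)=b$.

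Hence, from the examples with $y\in\{\lambda_0(x),\lambda_1(x)\}$, we can learn to choose between these two labels. Do this for all three pairs. Predict the label in $\{0,1,g(x)\}$ that wins both its comparisons, or 0 if none does.

An error requires one of the four learned hypotheses to err on its event. With probability at least $0.9$, the total error is thus at most $0.04$. Boosting completes the proof. ∎

# D. Removing Extra Labels

*Proof of Lemma 5.1.* Fix a member $f$. For every distribution on $\mathcal X$, some hypothesis of at most $t$ bits has error at most $0.01$ against $f$. By the minimax theorem, some distribution on these hypotheses errs at each point with probability at most $0.01$. Draw $O(n)$ hypotheses from it. By Hoeffding's inequality and a union bound over $\mathcal X$, with positive probability a strict majority is correct at every point. The counting bound follows from $n\le t$. ∎

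*Proof of Theorem 5.2.* In the given disambiguation, replace every label outside $\{0,1\}$ by $\star$. The resulting binary partial class $\mathbb H'$ still extends $\mathbb H$.

A distribution realizable by $\mathbb H'$ is realizable by the given disambiguation, so $\operatorname{LS}(\mathbb H')\le\operatorname{poly}(t)$. Use the lists of hypotheses from Lemma 5.1 as keys. Taking their majority and erasing non-binary values shows that $\mathbb H'$ is $\operatorname{poly}(t)$-succinct.

Theorem 4.1 gives a binary disambiguation of $\mathbb H'$ with learner size $t^{O(\log t)}$. It contains a total extension of each member of $\mathbb H$. ∎

*Proof of Corollary 5.3.* Condition 1 implies condition 2. The class $\mathbb H'$ above shows that condition 2 implies condition 3. Theorem 4.1 shows that condition 3 implies condition 1, because $N^{O(\log N)}$ is quasi-polynomial whenever $N$ is. ∎

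# E. Lower Bound without Succinctness

*Proof of Theorem 4.5.* Let $t=\operatorname{LS}(\bar{\mathbb L})$. By Lemma 5.1, $|\bar{\mathbb L}|\le2^{c_0t^2}$ for an absolute constant $c_0$. Put $\eta=(c_0t^2+1)2^{-m}$.

If $\eta>1/(10^4t)$, then $2^m\le\operatorname{poly}(t)$, and a lookup table learns $\mathcal C_m$ with size $\operatorname{poly}(t)$. So assume $\eta\le1/(10^4t)$.

Fix a target $C_\alpha$, a distribution $\rho$ on $F$, and $c\in F$. For $f\in\bar{\mathbb L}$, let

$$\varepsilon_f(u,c)=\Pr_{x\sim\rho}\big[f(u,\alpha u+c,x)\ne C_\alpha(x)\big].$$

Draw the values $w(u)$ independently from $\rho$. If $\mathbb E_u\varepsilon_f(u,c)>\eta$, then $f$ extends $h_{\alpha,c,w}$ with probability

$$\prod_{u\in F}\big(1-\varepsilon_f(u,c)\big)\le e^{-\eta2^m}<\frac1{|\bar{\mathbb L}|}.$$

So for some $w$, no such $f$ is an extension. Since $h_{\alpha,c,w}$ does have an extension in $\bar{\mathbb L}$, there is $f_c\in\bar{\mathbb L}$ with $\mathbb E_u\varepsilon_{f_c}(u,c)\le\eta$.

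To learn $C_\alpha$, choose $(u,v)\in F^2$ uniformly and replace each example $(x,y)$ by $((u,v,x),y)$. Run the learner for $\bar{\mathbb L}$. Restrict its hypothesis to the fiber $(u,v,\cdot)$, replacing non-binary outputs by 0.

For the analysis, let $c=v-\alpha u$. Then $(u,c)$ is uniform, so $\mathbb E\varepsilon_{f_c}(u,c)\le\eta$. We bound three failure events.

- Some example among the at most $t$ used disagrees with $f_c$. This has probability at most $t\eta\le10^{-4}$.
- The learner, run on the same points labeled by $f_c$, has error above $0.01$ against $f_c$. This has probability at most $0.01$.
- We have $\varepsilon_{f_c}(u,c)>0.01$. By Markov's inequality, this has probability at most $100\eta\le0.01$.

Outside these events, the error against $C_\alpha$ is at most $0.02$. Boosting gives $\operatorname{LS}(\mathcal C_m)\le\operatorname{poly}(t)$. ∎
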